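# Mixed-precision iterative refinement for Lyapunov equations up to the distance to instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing analyses of mixed-precision iterative refinement for the Lyapunov equation $AX+XA^*+W=0$ require $\kappa u_s$ to be small, where $\kappa$ is the condition number of the Lyapunov operator and $u_s$ is the unit roundoff of the solver. For Hurwitz $A$ and positive semidefinite $W$, we show that $\kappa$ can be replaced by the ratio $\chi$ of $\|A\|$ to the distance to instability, which can be nearly as small as $\sqrt\kappa$. All statements suppress factors polynomial in the order of $A$ and in $\log(1/u_s)$. After a change of basis computed in precision $u_s$, refinement with any residual-stable solver in that precision converges when $\chi u_s$ is small, and its forward error is of order $\chi u$ in working precision $u$. For every $A$, this threshold is sharp for stationary refinement under complex normwise perturbations of the coefficient matrix. We also show that, for every scaling strategy, worst-case rounding errors can prevent the sign function Newton iteration from converging at $\chi\approx u_s^{-1/2}$ and at $\kappa\approx u_s^{-2/3}$. After the change of basis and a random Möbius rotation, the same iteration attains the sharp threshold with high probability.

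**Novelty statement.** We identify the precision threshold of iterative refinement for stable Lyapunov equations and attain it with all dense factorizations in low precision. The main tool is a harmonically weighted Gramian, which removes the excess of $\kappa$ over $\chi$ without amplifying the errors made in rounding $A$.

## 1 Introduction

This paper concerns the precision needed by mixed-precision iterative refinement (IR) for the Lyapunov equation

$$\mathcal L_A(X)+W=0,\qquad \mathcal L_A(X):=AX+XA^*,\qquad W=LL^*, \tag{1.1}$$

where $A\in\mathbb C^{n\times n}$ is Hurwitz and $L\in\mathbb C^{n\times m}$, $m\le n$. Its solution is the Gramian on which balanced truncation is based. In IR, correction equations are solved in a low precision $u_s$, while residuals and updates are computed in a working precision $u\le u_s$.

Building on [4], Benner and Liu [5] developed such a framework for factored solutions. Their first-order analysis assumes that the solver returns a small relative residual, and it gives convergence when $u_s$ times the condition number of $\mathcal L_A$ is small. Conditions of the same kind appear for Sylvester equations [13] and Riccati equations [21]. The experiments in [5] use the sign function Newton iteration [6, 18]. They suggest that condition numbers of order $1/u_s$ are within reach, but they also include failures on benchmark problems. This leaves two questions: what is the true limit, and does the Newton iteration reach it?

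The limit $1/u_s$ comes from linear systems [10], where rounding the matrix can make it singular. In (1.1), however, only $A$ is rounded, and not the $n^2\times n^2$ matrix of $\mathcal L_A$. We therefore compare

$$\kappa:=2\|A\|\,\|\mathcal L_A^{-1}\|_F\qquad\text{and}\qquad \chi:=\frac{\|A\|}{\beta},\qquad \beta:=\min_{\omega\in\mathbb R}\sigma_{\min}(A-\mathrm i\omega I),$$

where $\beta$ is the distance to instability [19]. For real $A$, $\kappa$ is within a factor $\sqrt2$ of the condition number used in [5]. Relations between such quantities are classical [15, 20], and here

$$\chi\le\kappa\le2\chi^2 .$$

For the first inequality, choose unit vectors with $(A-\mathrm i\omega I)x=\beta y$, so that

$$\mathcal L_A(xx^*)=\beta(yx^*+xy^*). \tag{1.2}$$

The second follows from $\|\mathcal L_A^{-1}\|_F\le\frac1{2\pi}\int\|(\mathrm i\omega I-A)^{-1}\|^2d\omega$. Normal matrices have $\kappa=\chi$. A Jordan block of fixed order $n$ with eigenvalue $-\alpha\to0$ has $\chi\asymp\alpha^{-n}$ and $\kappa\asymp\alpha^{1-2n}$.

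We prove the following, in the standard model of floating-point arithmetic and up to factors polynomial in $n$ and $\log(1/u_s)$.

1. Stationary IR cannot tolerate all complex perturbations of $A$ of relative size $1/(2\chi)$ in the correction equation (Theorem 2.1).
2. After a change of basis computed in precision $u_s$, IR converges whenever $\chi u_s$ is small, for any solver with a small relative residual (Theorem 2.3). For the Jordan blocks above, this covers $\kappa$ up to about $u_s^{-2+1/n}$.
3. With mixed stable inversion, $k$ steps of the scaled Newton iteration keep the iterates Hurwitz if $k\chi^2u_s$ is small. No scaling improves the exponent $2$ in the worst case (Theorem 3.1).
4. A randomly rotated Newton iteration, run in the new basis, is a valid solver with high probability whenever $\chi u_s$ is small (Theorem 3.2).

Some ingredients are known. That $X$ has sensitivity at most of order $\chi$ to perturbations of $A$ when $W\succeq0$ is a small-gain estimate from robust control [22]. This does not give a convergent IR, because residuals are indefinite and the errors of the solver are unstructured. We bound a time-domain norm through the rank of a Hankel matrix, as in [7], and we compute the change of basis by the inverse-free iteration of [2, 17]. Rounding errors in the sign iteration were studied in [1, 3, 8]. Colbrook [12] recently proved that logarithmically many bits suffice for the unscaled iteration on diagonalizable matrices, with bounds polynomial in the eigenvector condition number and the reciprocal spectral gap. We are not aware of earlier work that gives the thresholds above.

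Section 2 develops and analyzes the IR framework, Section 3 treats the Newton iteration and the cost, and Section 4 concludes.

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and the operator norm it induces, $\rho$ for the spectral radius, and $\oint$ for the mean over $|z|=1$. The relation $a\lesssim b$ means $a\le cb$ with an absolute constant $c$, and $O(b)$ may denote a matrix of norm $\lesssim b$. No higher-order terms are neglected.

## 2 Mixed-precision IR framework

### 2.1 The limit imposed by rounding the coefficient matrix

Suppose that the correction equation is solved exactly, but with $A+E$ in place of $A$, where $\|E\|\le\varepsilon<\beta$. Each IR step then multiplies the error by $\mathcal T_E=\mathcal L_{A+E}^{-1}\mathcal L_E$.

Let $\mathcal T_E(H)=tH$ with $t\ne0$ and $H\ne0$, and put $w=1-1/t$. Then

$$(A+wE)H+H(A+\bar wE)^*=0 .$$

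This is impossible if both coefficients are Hurwitz, so $|w|\varepsilon\ge\beta$. Hence $1/|t|\ge\beta/\varepsilon-1$. Conversely, for $E=-\varepsilon yx^*$, (1.2) shows that $xx^*$ is an eigenvector of $\mathcal T_E$ with eigenvalue $-\varepsilon/(\beta-\varepsilon)$. This proves the following.

**Theorem 2.1.** *For Hurwitz $A$ and $0<\varepsilon<\beta$,*

$$\max\{\rho(\mathcal T_E):E\in\mathbb C^{n\times n},\ \|E\|\le\varepsilon\}=\frac{\varepsilon}{\beta-\varepsilon}.$$

*Thus the iteration converges for all such $E$ and all starting values if and only if $\varepsilon<\beta/2$.*

A change of basis applied after rounding $A$ does not alter this spectral radius. This is the sense in which we call the threshold $\chi u_s\approx1$ sharp. The theorem does not address Krylov acceleration or methods that exploit componentwise structure.

### 2.2 A new balancing transformation

A solver that runs in precision $u_s$ also commits unstructured errors, which can be amplified by $\kappa$. We seek a basis in which these errors and the error $E$ are both amplified only by about $\chi$.

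In this subsection $A$ is Hurwitz and $\|A\|\le1/2$. Put

$$J=(I-A)^{-1},\qquad C=(I+A)J,\qquad g=2/\beta,$$

so that $\|J\|\le2$ and $\|C\|\le3$. The identity $H-CHC^*=-2J\mathcal L_A(H)J^*$ gives

$$\mathcal L_A^{-1}(H)=-2\sum_{j\ge0}C^jJHJ^*C^{*j}. \tag{2.1}$$

For $z=(1-\mathrm i\omega)/(1+\mathrm i\omega)$ we have $(I-zC)^{-1}=\frac12(1+\mathrm i\omega)(I-A)(\mathrm i\omega I-A)^{-1}$. The last factor has norm at most $1/\beta$ for $|\omega|\le1$ and at most $2/|\omega|$ otherwise. Therefore

$$\max_{|z|\le1}\|(I-zC)^{-1}\|\le g,\qquad \|C^j\|\le\frac{g^2}{j+1}, \tag{2.2}$$

where the second bound is Cauchy's estimate for $(I-zC)^{-2}$. In particular, the block Toeplitz and block Hankel matrices formed from $I,C,C^2,\dots$ have norm at most $g$.

Fix an integer $K$ with $N:=2^K\ge2g^2$, so that $\|C^N\|\le1/2$, and put $h=K+1\ge\sum_{j<N}1/(j+1)$. Define

$$P=\sum_{j=0}^{N-1}\frac{C^{*j}C^j}{j+1},\qquad S_0=P^{1/2}.$$

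We call $S$ *balancing* for $A$ if $\frac14P\preceq S^*S\preceq4P$. Equivalently, $S=US_0$ with $\|U\|,\|U^{-1}\|\le2$.

**Elementary bounds.** By Parseval's identity and (2.2), $I\preceq P\preceq g^2I$. If $H$ commutes with $A$, the definition of $P$ gives

$$\|S_0Hx\|\le\|H\|\,\|S_0x\|. \tag{2.3}$$

The solution of (1.1) satisfies $X-CXC^*\succeq0$, and so $0\preceq C^jXC^{*j}\preceq X$. Hence

$$\|S_0XS_0\|_F=\|X^{1/2}PX^{1/2}\|_F\le\sum_{j<N}\frac{\|C^jXC^{*j}\|_F}{j+1}\le h\|X\|_F. \tag{2.4}$$

**Two weighted sums.** The Hankel matrix $[C^{i+j}]_{i,j\ge0}$ has rank $n$ and norm at most $g$. Its squared Frobenius norm $\sum_l(l+1)\|C^l\|_F^2$ is therefore at most $ng^2$, and

$$\sum_{j\ge0}(j+1)\|S_0C^j\|_F^2=\sum_{j\ge0}\sum_{i<N}\frac{j+1}{i+1}\|C^{i+j}\|_F^2\le hng^2. \tag{2.5}$$

For the second sum we use

$$\frac1{(i+1)(j+1)}=\frac1{i+j+2}\Bigl(\frac1{i+1}+\frac1{j+1}\Bigr).$$

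Because $\|C^N\|\le1/2$ and (2.3) holds, restricting either $\sum_j\|S_0C^jx\|^2/(j+1)$ or $\sum_j\|C^jx\|^2/(j+1)$ to $j<N$ loses at most a factor $4/3$. Thus

$$\sum_{j\ge0}\frac{\|S_0C^jx\|^2}{j+1}\le\frac43\sum_{i,j<N}\frac{\|C^{i+j}x\|^2}{(i+1)(j+1)}\le\frac{8h}3\sum_{l\ge0}\frac{\|C^lx\|^2}{l+1}\le4h\|S_0x\|^2. \tag{2.6}$$

**The inverse operator.** Apply (2.1) and (2.3), and then the Cauchy–Schwarz inequality with (2.5) and (2.6), the latter column by column. This gives

$$\|S_0\mathcal L_A^{-1}(H)S_0\|_F\le8\sum_{j\ge0}\|S_0C^j\|\,\|S_0C^jH^*\|_F\le16h\sqrt n\,g\,\|HS_0\|_F. \tag{2.7}$$

The left side carries two factors $S_0$ and the right side only one. This gain is what the analysis rests on. With $B=SAS^{-1}$ we have $\mathcal L_B^{-1}(SH)=S\mathcal L_A^{-1}(HS^{-*})S^*$. Passing from $S_0$ to $S$ costs a factor $8$, and taking adjoints covers right-hand sides of the form $HS^*$.

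**The mean of the resolvent.** Put $C_B=SCS^{-1}$ and $\sigma(z)=\sigma_{\min}(I-zC_B)$. By (2.3), $\|C_B\|\le12$. So for $|\zeta|=1$ and $0\le r\le1$ we have $\sigma(\zeta)\le13$ and $\sigma(r\zeta)\le\sigma(\zeta)+12(1-r)$. Applying (2.6) to the columns of $S_0^{-1}$ gives

$$64hn\ge\sum_{j\ge0}\frac{\|C_B^j\|_F^2}{j+1}=\frac1\pi\iint_{|z|<1}\|(I-zC_B)^{-1}\|_F^2\ge\oint\int_{1/2}^1\frac{dr}{(\sigma(\zeta)+12(1-r))^2}\ge\frac1{38}\oint\frac1{\sigma(\zeta)} .$$

We collect these estimates in a theorem.

**Theorem 2.2.** *Let $A$ be Hurwitz with $\|A\|\le1/2$, let $2^K\ge2g^2$, and let $S$ be balancing for $A$. Then:*

1. *$\|S^{-1}\|\le2$, $\|S\|\le2g$, and $\|SHS^{-1}\|\le4\|H\|$ whenever $H$ commutes with $A$.*
2. *$\|\mathcal L_B^{-1}(SH_1+H_2S^*)\|_F\le128h\sqrt n\,g\,(\|H_1\|_F+\|H_2\|_F)$ for all $H_1,H_2$.*
3. *The solution of (1.1) satisfies $\|SXS^*\|_F\le4h\|X\|_F$.*
4. *$\oint\|(I-zC_B)^{-1}\|\lesssim hn$.*

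### 2.3 The balanced IR algorithm

From now on $A$ and $W$ are scaled so that $1/16\le\|A\|\le1/4$. We take $K=\lceil2\log_2(1/u_s)\rceil$, so $\chi$ need not be known.

The matrix $P$ can have condition number of order $\chi^2$, and it must not be formed in precision $u_s$. Algorithm 2.1 computes a factor instead. In exact arithmetic its iterates satisfy $G_k=C^{2^k}F_k$, and $F_k^{-*}F_k^{-1}$ is a partial sum of $\sum_jC^{*j}C^j$.

> **Algorithm 2.1 (balancing, entirely in precision $u_s$).**
> 1. Set $F_0=I$ and $G_0=(I+A)(I-A)^{-1}$.
> 2. For $k=0,\dots,K-1$, compute a full QR factorization of $[G_k,\,-F_k]^*$. Let $\begin{bmatrix}Q_1\\Q_2\end{bmatrix}$ be the last $n$ columns of the unitary factor. Set $F_{k+1}=F_kQ_1$ and $G_{k+1}=G_kQ_2$.
> 3. Stack the matrices $2^{-k/2}F_k^{-1}$, $k=0,\dots,K$, vertically. Compute the singular values $\Sigma$ and right singular vectors $V$ of the result.
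> 4. Return $V$, $\Sigma$, and $\widehat B=\Sigma(V^*AV)\Sigma^{-1}$.

We define $S:=\Sigma V^{-1}$ exactly from the stored matrices, and put $B=SAS^{-1}$ and $Y=SXS^*$. None of these is formed. To apply $V^{-1}$ in precision $u$ we iterate $x\leftarrow x+V^*(b-Vx)$, which converges quickly because $V$ is unitary to precision $u_s$.

Algorithm 2.2 is the $LDL^T$-type IR of [5], applied to the equation for $Y$. It uses their compression step, which we call COMPRESS. Given a Hermitian matrix in factored form $FMF^*$, this step computes a QR factorization of $F$ and an eigendecomposition of the small kernel. It discards eigenvalues of relative magnitude below the unit roundoff and returns $Z\Lambda Z^*$ with $\Lambda$ real and diagonal.

> **Algorithm 2.2 (balanced IR).**
> 1. Run Algorithm 2.1. Compute $\widehat L=\Sigma(V^{-1}L)$ in precision $u$, and set $Y_0=0$.
> 2. For $i=0,1,\dots$, with $Y_i=Z_i\Lambda_iZ_i^*$:
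>    - (a) In precision $u$, evaluate $BZ_i=\Sigma V^{-1}AV\Sigma^{-1}Z_i$ from right to left. COMPRESS the residual $BY_i+Y_iB^*+\widehat L\widehat L^*$, using the factor $[Z_i,\ BZ_i,\ \widehat L/\lambda]$, where $\lambda$ is a power of two of order $\|\widehat L\|$.
>    - (b) Round the factors to precision $u_s$ and discard eigenvalues of relative magnitude below $u_s$. Call the result $\widehat R_i$.
>    - (c) Solve $\mathcal L_{\widehat B}(D)+\widehat R_i=0$ in precision $u_s$, obtaining $\widehat D_i$.
>    - (d) In precision $u$, COMPRESS $Y_i+\widehat D_i$ and discard the negative eigenvalues, obtaining $Y_{i+1}$.
> 3. Compute $V\Sigma^{-1}Z_i$ in precision $u$, and return $\widehat X_i=(V\Sigma^{-1}Z_i)\Lambda_i(V\Sigma^{-1}Z_i)^*$ in factored form.

### 2.4 Rounding error analysis of balanced IR

**Assumptions and notation.** We use the standard model [16, sect. 2.2], without underflow or overflow. Let

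$$\epsilon_s=p(n,K)u_s,\qquad \epsilon=p(n,K)u,\qquad \Gamma=\sqrt n\,h\chi,$$

where $p\ge1$ is a fixed polynomial that absorbs the dimension factors of the kernels. The symbol $c_0$ denotes a sufficiently small absolute constant. A matrix stored in factored form is identified with the exact product of its factors.

**(A1)** The kernels satisfy their usual normwise bounds [14, Ch. 8], [16, Chs. 3, 14, 19]. We state them for precision $u_s$; in precision $u$, replace $\epsilon_s$ by $\epsilon$.

- Sums, products and conversions have errors at most $\epsilon_s$ relative to the norms of their operands.
- Householder QR, the SVD and the Hermitian eigendecomposition have relative backward errors at most $\epsilon_s$. The computed unitary factors are within $\epsilon_s$ of exact ones.
- Inverses satisfy $\|\mathrm{fl}(H^{-1})H-I\|\le\epsilon_s\|\mathrm{fl}(H^{-1})\|\|H\|$, as they do when computed row by row from a QR factorization.
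- Consequently, COMPRESS returns $Z$ within $\epsilon_s$ of a matrix with orthonormal columns, and $\|Z\Lambda Z^*-FMF^*\|_F\le\epsilon_s\|F\|^2\|M\|$.

**(A2)** The precision satisfies $\sqrt n\,h^{3/2}\chi\epsilon_s\le c_0$.

**(A3)** The solver returns $\widehat D_i$ in compressed form, with

$$\|\widehat D_i-D_i\|_F\le\psi\|D_i\|_F,\qquad D_i:=-\mathcal L_{\widehat B}^{-1}(\widehat R_i),\qquad \psi\le1/4 .$$

We will see that (A3) follows from the residual bound

$$\|\mathcal L_{\widehat B}(\widehat D_i)+\widehat R_i\|_F\le\epsilon_s(\|\widehat D_i\|_F+\|\widehat R_i\|_F). \tag{2.8}$$

This is the solver assumption of [5] with polynomially bounded constants. The Bartels–Stewart method, followed by COMPRESS, satisfies it [16, sect. 16.1].

**Balancing.** Let $A'=A+O(\epsilon_s)$. We show that the computed $S$ is balancing for $A'$. By (A2), $A'$ satisfies the hypotheses of Section 2.2, with $g$ of order $\chi$. Let $C$ be its Cayley transform, and put $P_k=\sum_{j<2^k}C^{*j}C^j$, so that $I\preceq P_k\preceq g^2I$.

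Each step of Algorithm 2.1 increases the norms of the computed $\widehat F_k$ and $\widehat G_k$ by a factor at most $1+O(\epsilon_s)$, so they stay below $4$. By (A1) there are $\delta\lesssim\epsilon_s$ and, at each step, matrices with $Q_1^*Q_1+Q_2^*Q_2=I$ such that

$$\widehat G_0-C,\qquad \widehat G_kQ_1-\widehat F_kQ_2,\qquad \widehat F_{k+1}-\widehat F_kQ_1,\qquad \widehat G_{k+1}-\widehat G_kQ_2$$

all have norm at most $\delta$.

Start from the list $(I)$. At each step, replace the current list $(T_0,\dots,T_{q-1})$, where $q=2^k$, by

$$(T_0Q_1,\dots,T_{q-1}Q_1,\ T_0Q_2,\dots,T_{q-1}Q_2).$$

By induction, the $k$th list satisfies

$$\sum_jT_j^*T_j=I,\qquad \|T_0-\widehat F_k\|\le k\delta,\qquad \|CT_{q-1}-\widehat G_k\|\le(k+1)\delta .$$

Let $\iota_k$ be the norm of the block column of defects $T_j-CT_{j-1}$, $1\le j<q$. The next such column consists of the old one times $Q_1$, the old one times $Q_2$, and the single block $T_0Q_2-CT_{q-1}Q_1$. That block has norm at most $(2k+2)\delta$. Hence $\iota_{k+1}^2\le\iota_k^2+(2k+2)^2\delta^2$, and so $\iota_k\le2k^{3/2}\delta$.

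The block column $(T_j-C^j\widehat F_k)_{j<q}$ equals the lower triangular Toeplitz matrix $[C^{i-j}]$ times the column formed by $T_0-\widehat F_k$ and the defects. Its norm is therefore at most $3gk^{3/2}\delta$. With $\theta=h^{3/2}\chi\epsilon_s\le c_0$, we conclude that

$$\|P_k^{1/2}\widehat F_ky\|=(1+O(\theta))\|y\|\qquad\text{for all }y .$$

So $\widehat F_k$ is nonsingular and $\|\widehat F_k^{-1}\|\le2g$. By (A1), its computed inverse satisfies $\mathrm{fl}(\widehat F_k^{-1})\widehat F_k=I+O(\chi\epsilon_s)$. Thus $\|\mathrm{fl}(\widehat F_k^{-1})x\|=(1+O(\theta))\|P_k^{1/2}x\|$.

The scaling, the SVD, and the replacement of $V^*$ by $V^{-1}$ change the norm of the stacked matrix times $x$ by $O(\chi\epsilon_s)\|x\|$. Since $P_0=I$, this is again a relative error, and

$$\|Sx\|^2=(1+O(\theta))\sum_{k=0}^K2^{-k}x^*P_kx .$$

For $j<N$, the coefficient of $\|C^jx\|^2$ in this sum lies between $1/(2(j+1))$ and $2/(j+1)$. Hence $S$ is balancing for $A'$.

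Finally, the errors in the diagonal scalings of step 4 are componentwise relative errors, and so they can be moved inside the scalings. Therefore

$$\widehat B=S(A+E)S^{-1},\qquad \|E\|\lesssim\epsilon_s, \tag{2.9}$$

and Theorem 2.2 applies to both $A$ and $A+E$. In particular, $\|B\|,\|\widehat B\|\le2$.

It is convenient to measure right-hand sides in the norm

$$|H|_S:=\min\{\|H_1\|_F+\|H_2\|_F: H=SH_1+H_2S^*\}.$$

Theorem 2.2 and (2.9) give

$$|H|_S\le2\|H\|_F,\qquad \|H\|_F\lesssim\chi|H|_S,\qquad \|S^{-1}HS^{-*}\|_F\le2|H|_S, \tag{2.10}$$

$$\|\mathcal L_{\widehat B}^{-1}(H)\|_F\lesssim\Gamma|H|_S,\qquad |\mathcal L_{\widehat B-B}(H)|_S\lesssim\epsilon_s\|H\|_F. \tag{2.11}$$

Thus $\|\mathcal L_{\widehat B}^{-1}\|_F\lesssim\Gamma$. Since $\|\widehat R_i\|_F\le4\|D_i\|_F$, the bound (2.8) implies (A3) with $\psi\lesssim\Gamma\epsilon_s$.

**Residual factorization.** Put $e_i=\|Y_i-Y\|_F$ and $y=\|Y\|_F$. The exact residual is $R_i=\mathcal L_B(Y_i-Y)$.

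The iteration for $V^{-1}b$ contracts by a factor $O(\epsilon_s)$ and attains an error $O(\epsilon)\|b\|$. Also $\|\Sigma^{-1}\|\lesssim1$, and the final multiplication by $\Sigma$ has componentwise relative errors. Hence

$$\mathrm{fl}(BZ_i)=BZ_i+S\Delta_1,\qquad \widehat L=SL+S\Delta_2,\qquad \|\Delta_1\|_F\lesssim\epsilon,\qquad \|\Delta_2\|_F\lesssim\epsilon\|L\| .$$

We have $\|L\|\le2\|SL\|$, $\|SL\|^2=\|\mathcal L_B(Y)\|\le4y$, and $\|S\|\epsilon\lesssim1$. It follows that $\Delta_1$ and $\Delta_2$ change the residual by $O(\epsilon(e_i+y))$ in the norm $|\cdot|_S$. The factor passed to COMPRESS has norm $O(1)$ and the kernel has norm $O(e_i+y)$, so COMPRESS adds an error of the same order.

By (2.10), the result of step (a) has Frobenius norm $\lesssim e_i+\chi\epsilon(e_i+y)$. Step (b) perturbs it by a relative amount $O(\epsilon_s)$. Using $\chi\epsilon_s\le1$ and $\epsilon\le\epsilon_s$, we obtain

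$$|\widehat R_i-R_i|_S\lesssim\epsilon_se_i+\epsilon y. \tag{2.12}$$

**Solution update.** The exact correction satisfies

$$Y_i+D_i-Y=\mathcal L_{\widehat B}^{-1}\bigl(\mathcal L_{\widehat B-B}(Y_i-Y)-(\widehat R_i-R_i)\bigr).$$

By (2.11) and (2.12), this has Frobenius norm $\lesssim\Gamma(\epsilon_se_i+\epsilon y)$. Hence $\|D_i\|_F\le e_i+O(\Gamma(\epsilon_se_i+\epsilon y))$, and (A3) gives

$$\|Y_i+\widehat D_i-Y\|_F\le(\psi+c\Gamma\epsilon_s)e_i+c\Gamma\epsilon y. \tag{2.13}$$

Up to errors $O(\epsilon(e_i+y))$ before and after it, step (d) is the projection onto the positive semidefinite cone. This projection is nonexpansive in the Frobenius norm and fixes $Y$. After enlarging $c$,

$$e_{i+1}\le\phi e_i+c\Gamma\epsilon y,\qquad \phi:=\psi+c\Gamma\epsilon_s\le1/2 .$$

As $e_0=y$, we get $e_i\le(\phi^i+2c\Gamma\epsilon)y$. Step 3 returns $\widehat X_i=S^{-1}Y_iS^{-*}+O(\epsilon y)$, with the error measured in the Frobenius norm. Moreover, $\|S^{-1}\|\le2$ and $y\le4h\|X\|_F$.

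**Attainable residual.** Suppose that (2.8) holds and $\phi^i\le\Gamma\epsilon$. Then $e_i$, $\|\widehat D_i\|_F$ and $\|\widehat R_i\|_F$ are all $\lesssim\Gamma\epsilon y$. Write

$$\mathcal L_B(Y_i+\widehat D_i)+SWS^*=(R_i-\widehat R_i)+\bigl(\widehat R_i+\mathcal L_{\widehat B}(\widehat D_i)\bigr)-\mathcal L_{\widehat B-B}(\widehat D_i).$$

By (2.12), (2.8) and (2.11), each term is $\lesssim\Gamma\epsilon_s\epsilon y+\epsilon y\lesssim\epsilon y$ in the norm $|\cdot|_S$. If negative eigenvalues are kept in this update, the remaining errors are $O(\epsilon y)$. The last inequality in (2.10) transfers the bound to the original equation.

This completes the proof of the main result.

**Theorem 2.3.** *Let $A$ be Hurwitz and scaled as in Section 2.3, and let $W=LL^*$. Under (A1)–(A3), Algorithm 2.2 satisfies*

$$\frac{\|\widehat X_i-X\|_F}{\|X\|_F}\lesssim h\bigl(\phi^i+\sqrt n\,h\chi\epsilon\bigr),\qquad \phi=\psi+O(\sqrt n\,h\chi\epsilon_s)\le\frac12 .$$

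*Any solver satisfying (2.8) satisfies (A3) with $\psi\lesssim\sqrt n\,h\chi\epsilon_s$. For such a solver, if $\phi^i\le\Gamma\epsilon$ and the next update keeps its negative eigenvalues, then also*

$$\|A\widehat X_{i+1}+\widehat X_{i+1}A^*+W\|_F\lesssim h\epsilon\|A\|\,\|X\|_F .$$

The condition number $\kappa$ appears nowhere in the theorem. Even for $u=u_s$, the forward error is of order $\chi u$, whereas the classical bound for the Bartels–Stewart method is of order $\kappa u$. If residuals and updates are computed in precision $u_su$, the limiting forward error is $\lesssim hu$.

## 3 The sign function Newton iteration

The scaled iteration used in [5] is

$$A_{k+1}=\tfrac12\bigl(\mu_kA_k+\mu_k^{-1}A_k^{-1}\bigr),\qquad W_{k+1}=\tfrac12\bigl(\mu_kW_k+\mu_k^{-1}A_k^{-1}W_kA_k^{-*}\bigr), \tag{3.1}$$

with $A_0=A$, $W_0=W$ and $\mu_k>0$. In exact arithmetic each step preserves the solution of $\mathcal L_{A_k}(X)+W_k=0$. The method relies on $A_k\to-I$, which gives $W_k\to2X$.

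### 3.1 The scaled iteration

**A sufficient condition.** For this bound we assume mixed stable inversion, as in [9]:

$$\mathrm{fl}(H^{-1})=(H+\Delta_1)^{-1}+\Delta_2,\qquad \|\Delta_1\|\le\epsilon_s\|H\|,\qquad \|\Delta_2\|\le\epsilon_s\|(H+\Delta_1)^{-1}\|. \tag{3.2}$$

For a matrix $H$ with spectrum in the open right half-plane, define

$$\gamma(H)=\sup_{\tau\in\mathbb R\cup\{\infty\}}\|m_\tau(H)\|,\qquad m_\tau(s)=\frac{1-\mathrm i\tau s}{s-\mathrm i\tau}=\frac{1+\tau^2}{s-\mathrm i\tau}-\mathrm i\tau,\qquad m_\infty(s)=s .$$

Then $\gamma(H)\ge\max(\|H\|,\|H^{-1}\|)\ge1$ and $\|(H-\mathrm i\tau I)^{-1}\|\le\sqrt2\,\gamma(H)/\sqrt{1+\tau^2}$. If $\|E\|\le1/(4\gamma(H))$, the spectrum of $H+E$ stays in the right half-plane, and the resolvent identity gives

$$\gamma(H+E)\le\gamma(H)+4\gamma(H)^2\|E\|. \tag{3.3}$$

By Herglotz's theorem, every analytic self-map of the right half-plane that fixes $1$ is an average of the $m_\tau$ with respect to a probability measure. Applied to $m_\tau(ts+(1-t)/s)$, this yields

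$$\gamma(tH+(1-t)H^{-1})\le\gamma(H),\qquad 0\le t\le1. \tag{3.4}$$

Let $a_k$ be the scalar iterates of (3.1) started from $a_0=\|A\|$, and put $H_k=-\widehat A_k/a_k$. By (3.2), each computed step has the form

$$H_{k+1}=t_k(H_k+E_k)+(1-t_k)(H_k+E_k)^{-1}+E_k',\qquad 0<t_k<1 .$$

Here $\|E_k\|,\|E_k'\|\lesssim\epsilon_s\gamma(H_k)$ as long as $\epsilon_s\gamma(H_k)^2$ is small. By (3.3) and (3.4),

$$\gamma(H_{k+1})\le\gamma(H_k)+O\bigl(\epsilon_s\gamma(H_k)^3\bigr).$$

Treating $|\tau|\le2$ and $|\tau|>2$ separately gives $\gamma(-A/\|A\|)\le3\chi$. Hence $\gamma(H_k)\le8\chi$ as long as $(k+1)\chi^2\epsilon_s\le c_0$.

**An obstruction for every scaling.** Let $d\ge3$ and $0<b\le2^{-d}$, and let $J_d$ be the nilpotent upper shift of order $d$. Put

$$H=H_1\oplus H_2,\qquad H_1=I-2J_d,\qquad H_2=\begin{bmatrix}b&1\\-1&b\end{bmatrix},\qquad v=\frac{\mathbf e_1+\mathbf e_d}{\sqrt2}.$$

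Let $A$ be the matrix of $-H$ in a real orthonormal basis that contains the two vectors $(v\pm\mathbf e_{d+1})/\sqrt2$.

We have $\|A\|\le3$ and $\|(H_1-\mathrm i\omega I)^{-1}\|\le2^d$. Also $\|e^{-tH_1}\|\le e^{-t}\sum_{j<d}(2t)^j/j!$, a function bounded by $2^{d-1}$ whose integral is at most $2^d$. Since $\|\mathcal L_A^{-1}\|_F\le\int_0^\infty\|e^{tA}\|^2dt$, we obtain

$$\chi\le3/b,\qquad \kappa\le3(4^d+1/b). \tag{3.5}$$

For any scalings, the exact iterate $-A_k$ is a positive multiple of $f_k(-A)$, where

$$f_0(s)=s,\qquad f_{k+1}=f_k+\nu_k/f_k,\qquad \nu_k>0 .$$

Each $f_k$ is a real odd rational function that maps the right half-plane into itself. It therefore has the Foster form

$$f_k(s)=s+\sum_j\frac{r_j}{s-\mathrm i\tau_j},\qquad r_j>0,\qquad \tau_j\in\mathbb R,\qquad \sum_jr_j=w_k:=\sum_{l<k}\nu_l .$$

For real $\tau$, the numbers $y_l=f_l(\mathrm i\tau)/\mathrm i$ satisfy $y_{l+1}=y_l-\nu_l/y_l$, so $y_{l+1}^2\ge y_l^2-2\nu_l$. Consequently the zeros and finite poles of $f_{k-1}$, and hence the finite poles of $f_k$, satisfy $|\tau|\le\sqrt{2w_{k-1}}$.

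Suppose first that $w_k\le1/(8d^2)$ for all $k$. Then $|f_k(b+\mathrm i)-(b+\mathrm i)|\le1/60$. Every positive multiple of $f_k(b+\mathrm i)$ is at distance at least $1/2$ from $1$, so $\|A_k+I\|\ge1/2$ for all $k$.

Otherwise, let $k$ be the first index with $w:=w_k>1/(8d^2)$. All poles of $f_k$ then satisfy $|\tau_j|\le1/(2d)$, which implies $\operatorname{Re}(1-\mathrm i\tau_j)^{-d}\ge1/2$. The triangular matrix $f_k(H_1)$ has positive diagonal, and its $(1,d)$ entry is $2^{d-1}\sum_jr_j(1-\mathrm i\tau_j)^{-d}$. Both diagonal entries of $f_k(H_2)$ equal $\operatorname{Re}f_k(b+\mathrm i)$. Therefore

$$\alpha:=v^Tf_k(H)v\ge2^{d-3}w,\qquad \delta:=\operatorname{Re}f_k(b+\mathrm i)\le b(1+2w)\le9d^2bw .$$

Subtract $4\delta\,\mathbf e_{d+1}\mathbf e_{d+1}^T$ from $f_k(H)$. This preserves the block structure and makes the trace of the second block negative. In the chosen basis it changes only four entries. Each of them equals $(\alpha\pm\delta)/2$ and changes by $2\delta$. If $576d^22^{-d}b\le u_s<1$, then $8\delta/\alpha\le u_s$, and the relative changes are at most $u_s$.

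Take $b=2^{-d}$ or $b=4^{-d}$, together with the smallest $d\ge3$ that satisfies this inequality. Then (3.5) gives part (b) of the next theorem.

**Theorem 3.1.**

*(a) Let $A$ be Hurwitz and let the inverses satisfy (3.2). For any positive scalings, the computed iterates $\widehat A_0,\dots,\widehat A_k$ are Hurwitz if $(k+1)\chi^2\epsilon_s\le c_0$.*

*(b) For every $u_s\le1/2$ there are two real Hurwitz matrices of order $O(\log u_s^{-1})$, one with $\chi=O(u_s^{-1/2}\log u_s^{-1})$ and one with $\kappa=O(u_s^{-2/3}\log^{4/3}u_s^{-1})$, that have the following property. For every sequence of positive scalings, either the exact iterates satisfy $\|A_k+I\|\ge1/2$ for all $k$, or relative changes of at most $u_s$ in four entries of a single exact iterate create an eigenvalue in the open right half-plane.*

Once such an eigenvalue appears, further exact steps cannot lead to $-I$. Part (b) covers adaptive scalings, because the run is exact up to the perturbed step. It is a worst-case statement in the standard model, and it does not describe a particular IEEE computation. It shows that the range $\kappa\approx1/u_s$ observed in [5] is not a general guarantee for (3.1). In contrast, both matrices satisfy (A2) when $u_s$ is small.

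### 3.2 A rotated iteration

Two effects can make the Newton iterates large: nonnormality, and eigenvalues that pass close to $0$. Balancing controls the first, and a random rotation controls the second.

Choose $\vartheta$ uniformly in $[0,\pi)$. To solve $\mathcal L_{\widehat B}(D)+\widehat R=0$, set

$$J_\vartheta=(\cos\vartheta\,I+\mathrm i\sin\vartheta\,\widehat B)^{-1},\qquad A_0=(\cos\vartheta\,\widehat B+\mathrm i\sin\vartheta\,I)J_\vartheta,\qquad W_0=J_\vartheta\widehat RJ_\vartheta^* .$$

Direct expansion gives $\mathcal L_{A_0}(D)=J_\vartheta\mathcal L_{\widehat B}(D)J_\vartheta^*$, so the solution is unchanged. It also gives $J_\vartheta=\cos\vartheta\,I-\mathrm i\sin\vartheta\,A_0$.

The *rotated solver* performs $K$ steps of (3.1) with $\mu_k=1$ and returns $W_K/2$. It works in complex arithmetic in precision $u_s$. It stores $W_k=Z\Lambda Z^*$ and applies COMPRESS at the start and after each step, the new factor being $[Z,\ A_k^{-1}Z]$.

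In the analysis we assume (A1) and, for some $0<\eta<1$,

$$h\,(nh^2/\eta)^8\chi\epsilon_s\le c_0. \tag{3.6}$$

This implies (A2).

**The exact iterates.** For Hurwitz $H$, let $Q=(H+I)(H-I)^{-1}$. Then

$$H=I-2(I-Q)^{-1},\qquad H^{-1}=I-2(I+Q)^{-1},\qquad (H-I)^{-1}=\tfrac12(Q-I), \tag{3.7}$$

and an unscaled Newton step replaces $Q$ by $Q^2$. Let $Q_k$ correspond to $A_k$. Then $Q_0=-e^{2\mathrm i\vartheta}\widehat C$, where $\widehat C=(I+\widehat B)(I-\widehat B)^{-1}$.

For $|z|=1$ define

$$U_k(z)=(I-zQ_k)^{-1},\qquad v_k(z)=2^{-k}\sum_{\zeta^{2^k}=z}\|U_0(\zeta)\| .$$

The identity $U_{k+1}(z^2)=\frac12(U_k(z)+U_k(-z))$ holds, and $v_k$ obeys the same recurrence. Hence $\|U_k(z)\|\le v_k(z)$. By Theorem 2.2 applied to $A+E$,

$$v_k(z)\lesssim\chi,\qquad \oint v_k=\ell:=\oint\|(I-z\widehat C)^{-1}\|\lesssim hn .$$

For fixed $z$, the expectation of $v_k(z)$ over $\vartheta$ is also $\ell$. By Markov's inequality, with probability at least $1-\eta$,

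$$v_k(\pm1)\le M:=2h\ell/\eta\lesssim nh^2/\eta\qquad\text{for all }0\le k\le K .$$

We work on this event, which does not depend on $\widehat R$.

**The computed iterates.** Define $\widehat Q_k$ and $\widehat U_k$ exactly from the computed $\widehat A_k$. We claim that $\widehat A_k$ is Hurwitz and

$$\|\widehat U_k(z)-U_k(z)\|\le\delta_kv_k(z),\qquad \delta_k=c(k+1)\chi M^5\epsilon_s\le1. \tag{3.8}$$

Suppose that this holds at step $k$. Then (3.7) gives $\|\widehat A_k^{\pm1}\|\le5M$. Taking Fourier coefficients of $\widehat U_k$ gives $\|\widehat Q_k^j\|\le2\ell\le M$ for all $j\ge0$. By (A1),

$$\widehat A_{k+1}=A_++\Delta,\qquad A_+=\tfrac12(\widehat A_k+\widehat A_k^{-1}),\qquad \|\Delta\|\lesssim M^3\epsilon_s .$$

By (3.7), $\|(A_+-I)^{-1}\|\le M$, and so $\|\widehat Q_{k+1}-\widehat Q_k^2\|\lesssim M^5\epsilon_s$.

The averaging identity shows that $(I-z\widehat Q_k^2)^{-1}$ is within $\delta_kv_{k+1}(z)$ of $U_{k+1}(z)$. Its norm is therefore at most $2v_{k+1}(z)\lesssim\chi$. A Neumann series now shows that replacing $\widehat Q_k^2$ by $\widehat Q_{k+1}$ keeps the spectrum inside the unit disk. It also shows that the resolvent changes by $O(\chi M^5\epsilon_s)v_{k+1}(z)$. This proves (3.8) at step $k+1$.

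The case $k=0$ follows in the same way with $A_+=A_0$, because $\|J_\vartheta\|\lesssim M$ and $\widehat A_0=A_0+O(M^2\epsilon_s)$.

**The computed solution.** By (2.1), (3.7) and Parseval's identity,

$$\|\mathcal L_{\widehat A_k}^{-1}\|_F\le\tfrac12\|I-\widehat Q_k\|^2\oint\|\widehat U_k\|^2\lesssim\chi M^3 .$$

Let $D^{(k)}=-\mathcal L_{\widehat A_k}^{-1}(\widehat W_k)$, so that $\|\widehat W_k\|_F\le10M\|D^{(k)}\|_F$. By (A1),

$$\widehat W_{k+1}=\tfrac12\bigl(\widehat W_k+\widehat A_k^{-1}\widehat W_k\widehat A_k^{-*}\bigr)+\Delta W,\qquad \|\Delta W\|_F\lesssim M^4\epsilon_s\|\widehat W_k\|_F .$$

An exact step preserves the solution, so

$$\mathcal L_{\widehat A_{k+1}}(D^{(k+1)}-D^{(k)})=-\Delta W-\mathcal L_\Delta(D^{(k)}).$$

Thus each step changes $D^{(k)}$ by a relative amount $O(\chi M^8\epsilon_s)$. The same bound holds for the passage from $D$ to $D^{(0)}$, since the error in $\widehat W_0$ is $O(M^3\epsilon_s)\|\widehat R\|_F$ and $\|\widehat R\|_F\le4\|D\|_F$.

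Finally, (2.2) and Theorem 2.2 give $\|Q_K\|\lesssim\chi^2u_s^2$, while (3.8) gives $\|\widehat Q_K-Q_K\|\le\delta_K\ell$. By (3.7), $\|\widehat A_K+I\|\lesssim h\chi M^6\epsilon_s$. The identity

$$\widehat W_K/2-D^{(K)}=-\tfrac12\mathcal L_{\widehat A_K+I}(D^{(K)})$$

then completes the proof of the following result.

**Theorem 3.2.** *Let $A$ be Hurwitz and scaled as in Section 2.3, and assume (A1) and (3.6). With probability at least $1-\eta$, the rotated solver satisfies (A3) simultaneously for all right-hand sides, with*

$$\psi\lesssim h\,(nh^2/\eta)^8\chi\epsilon_s .$$

*On this event, Algorithm 2.2 with this solver satisfies the forward error bound of Theorem 2.3.*

This theorem does not require mixed stable inversion. We do not claim that the rotated solver satisfies (2.8).

### 3.3 Computational cost analysis

Algorithm 2.1 costs $O(Kn^3)$ flops in precision $u_s$. The rotated solver needs $K+1$ inversions in that precision, and these can be reused for all corrections, as in [5]. Its factor updates cost at most $O(Kn^3)$ low-precision flops per correction, and less when the factors are thin.

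If $Y_i$ and $\widehat D_i$ have rank at most $r$, one IR step costs

$$O\bigl(n^2(m+r)\lceil\log\epsilon/\log\epsilon_s\rceil\bigr)$$

flops in precision $u$.

These ranks can be controlled by the coarsening argument of [11]. Suppose that $\phi\le1/128$. Let $\tau_i=2^{-i}\tau_0$ with $y\le\tau_0\le2y$; the first correction provides such a $\tau_0$. Let $r_i$ be the smallest rank of a matrix within Frobenius distance $\tau_i/64$ of $Y$. Modify the algorithm by truncating $\widehat D_i$ with Frobenius tolerance $\tau_i/16$ and $Y_{i+1}$ with tolerance $\tau_i/4$.

Assume that $e_i\le\tau_i$ and that $\tau_i$ exceeds a large multiple of $\Gamma\epsilon y$. By (2.13), $\widehat D_i$ is within $\tau_i/64$ of $Y-Y_i$, so its truncation has rank at most $r_i+\operatorname{rank}Y_i$. The projected update is then within $\tau_i/8$ of $Y$. After its truncation,

$$\operatorname{rank}Y_{i+1}\le r_i,\qquad e_{i+1}\le\tau_{i+1}.$$

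This variant reaches the limiting forward error of Theorem 2.3 in $O(\log u^{-1})$ steps. Since $\|S\|\lesssim\chi$ and $y\ge\|X\|_F/4$, every $r_i$ is at most the numerical rank of $X$ at a relative tolerance of order $\epsilon/\chi$. So when $m$ and this rank are small, all cubic work is done in the low precision.

## 4 Conclusions

For stable Lyapunov equations with semidefinite right-hand side, the precision needed by IR is governed by the relative distance to instability. Up to factors polynomial in $n$ and $\log(1/u_s)$, balanced IR converges when $\chi u_s$ is small, and stationary refinement cannot tolerate larger normwise perturbations of the coefficient matrix. For strongly nonnormal matrices this nearly halves the number of bits required by the condition on $\kappa u_s$. The scaled Newton iteration can need twice as many bits as this threshold, whichever scaling is used. Balancing and a random rotation remove that loss with high probability.

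The results are theoretical, and we report no experiments. The polynomial factors have not been optimized, especially in Theorem 3.2, and they are too large to certify half precision at practical dimensions. The balancing step is dense and brings no gain in conditioning for normal matrices. Its practical performance, and counterparts for large sparse problems and general Sylvester equations, remain to be studied.
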